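# Multiclass Boosting in Low Dimensions: Codewords, Obtuse Angles, and Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor dimension needed to boost multiclass classifiers is studied. The $M$ classes are encoded by unit codewords in $\mathbb R^d$, as in MCBoost, and a weak classifier of error at most $\varepsilon$ is assumed to exist for every weighting of the training set. For weak classifiers that vote with codewords, the threshold on $\varepsilon$ below which boosting always succeeds is found exactly for every codeword set. It has its largest value, $1/2$, if and only if no three codewords form an obtuse angle. This requires $d\ge\log_2M$ and is achievable for $d=\lceil\log_2M\rceil+1$.

The main result shows that this dimension cannot be approached without losing margin. For $d=\lfloor(1+\eta)\log_2M\rfloor$, $0<\eta\le1/2$, and large $M$, the largest squared minimum distance compatible with threshold $1/2$ has order between $\eta/\log(1/\eta)$ and $(\eta\log(1/\eta))^{2/3}$. For $\eta$ below a small absolute constant and large $M$, every codeword set of maximum capacity therefore fails on problems that other codewords of the same dimension solve. A margin bound of exponent $1/3$ holds for arbitrary vector-valued votes, when $1-2\varepsilon\le\eta$. Both upper bounds follow from a stability version of the Danzer–Grünbaum theorem, proved by an entropy argument.

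**Keywords:** Multiclass Boosting, Codewords, Boostability, Margin Capacity, Lower Bounds.

## 1. Introduction

Boosting builds an accurate classifier from the votes of inaccurate ones. For two classes, a vote is a sign, and it suffices that some weak classifier have error below 50% under each weighting of the examples. For $M$ classes, the same condition is sufficient if a separate tally is kept for each class (Freund and Schapire, 1997). When $M$ is large, it is natural to ask whether far fewer numbers will do.

The MCBoost framework of Saberian and Vasconcelos (2019) makes this question precise. Each class receives a codeword in $\mathbb R^d$, votes are added as vectors, and the decision is the class whose codeword is best aligned with the sum. The dimension $d$ is a free parameter. Codewords are designed first, to maximize either the *margin capacity* or the minimum distance, and the predictor is learned afterwards. The design step assumes that the weak learners can separate the data. However, whether they can do so depends on the codewords.

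In this work, we determine how far the dimension can be reduced once this dependence is taken into account. We first compute the *tolerance* of a codeword set, the error rate below which votes by codewords can always be boosted. It is governed by the obtuse angles of the set. A classical volume argument then limits the tolerance to $M^{-1/d}$, so the 50% condition needs $\log_2M$ dimensions. Binary codewords attain this limit, but at the limit their capacity tends to zero. Real codewords of the same dimension can have capacity bounded away from zero. This suggests looking for real codewords with both properties.

Our main result is that they do not exist. We prove that every codeword set of tolerance $1/2$ and squared minimum distance $4\delta$ satisfies

$$
M\le e\sqrt d\;2^d\exp\left(-\frac{c\,\delta^{3/2}}{\log(2/\delta)}\,d\right)
$$

for an absolute constant $c>0$. Hence, for large $M$ and $d$ close to $\log_2M$, both MCBoost design criteria select codewords that cannot always boost under the 50% condition. Choosing the codewords after seeing the data, or learning an arbitrary vector for each output of each weak classifier, does not avoid the loss of margin. All results concern the worst case over training sets. Our upper and lower bounds on the margin are polynomially related, but their exponents do not match.

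Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 computes the tolerance, and Section 5 relates it to the dimension. Section 6 presents the main theorem and its consequences, and Section 7 concludes. Proofs are given in the appendices.

## 2. Related work

The problem draws on three lines of research.

### 2.1. Boostability

The 50% condition is that of AdaBoost.M1 (Freund and Schapire, 1997). Mukherjee and Schapire (2013) characterized boostability for the usual plurality vote, and showed that accuracy above chance is not sufficient. Their predictors keep one score per class. Saberian and Vasconcelos (2019) allow any dimension and state boostability as a condition on the derivative of the risk. They do not quantify how the admissible error rate depends on $d$.

### 2.2. Low-dimensional codewords

Twice the margin capacity is the one-vs-rest distance of Jiang et al. (2024). Its maximizers for $d+2\le M\le2d$ were characterized by Alcala et al. (2026). These works do not involve weak learners.

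The closest work in learning theory concerns surrogate losses. Ramaswamy et al. (2018) used binary codes of length $\lceil\log_2M\rceil$ to identify a class of probability above $1/2$. Nueve et al. (2024) embed classes as vertices of a polytope, and obtain consistency under low noise when its shrunken copies at the vertices are disjoint. Their examples are the cube and the permutahedron. The same copies appear below, and the sufficiency of the cube is essentially their observation. Our concern is the converse, namely what no embedding can achieve.

### 2.3. Sets without obtuse angles

Danzer and Grünbaum (1962) proved that a set without obtuse angles in $\mathbb R^d$ has at most $2^d$ points, by packing half-size copies of its convex hull inside that hull. Theorem 2(i) is their argument with a general ratio. Gerencsér and Harangi (2019) constructed $2^{d-1}+1$ points with only acute angles. Kupavskii and Zakharov (2020) showed that the base 2 decreases when all angles are bounded away from a right angle.

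That hypothesis is not available here, since right angles are allowed and occur in binary codes. Theorem 3 obtains an exponential loss from separation alone. We are not aware of an earlier bound of this kind.

## 3. Multiclass boosting

This section introduces the predictors and the weak learning condition. Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is the unit ball of $\mathbb R^d$, and $[M]=\{1,\dots,M\}$ with $M\ge2$.

### 3.1. Codewords and margins

A *codeword set* $\mathcal Y=\{y^1,\dots,y^M\}$ consists of distinct unit vectors in $\mathbb R^d$. It is *centered* if they sum to zero, and $\mathcal S(M,d)$ denotes the family of centered sets. Our constructions are centered, while our impossibility results do not require centering.

Following Saberian and Vasconcelos (2019), the margin of $v\in\mathbb R^d$ for class $k$ and the margin capacity are

$$
\mathcal M(y^k,v)=\min_{l\ne k}\tfrac12\langle y^k-y^l,v\rangle,\qquad
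\mathcal C[\mathcal Y]=\min_k\max_{\|v\|=1}\mathcal M(y^k,v).
$$

The margin of a predictor $f$ on a training set $\mathcal D=\{(x_i,c_i)\}_{i=1}^n$ is $\min_i\mathcal M(y^{c_i},f(x_i))$. The predictor *separates* $\mathcal D$ if this is positive. We also write

$$
\delta[\mathcal Y]=\tfrac14\min_{k\ne l}\|y^k-y^l\|^2 .
$$

Sets of *maximum capacity* and of *max-min distance* maximize $\mathcal C$ and $\delta$, respectively, over $\mathcal S(M,d)$. The choice $v=y^k$ and the Cauchy–Schwarz inequality give

$$
\delta[\mathcal Y]\le\mathcal C[\mathcal Y]\le\sqrt{\delta[\mathcal Y]}.\tag{1}
$$

Lemma 2 of Saberian and Vasconcelos (2019) states the upper bound $2\delta$. We do not use it, because it fails for a thin rectangle $(\pm a,\pm b)$, which has $\delta=b^2$ and $\mathcal C=ab$.

### 3.2. Weak learners and predictors

**Definition 1** *A problem is a training set $\mathcal D$ together with a finite set $\mathcal H$ of classifiers $h:\mathcal X\to[M]$. It has error $\varepsilon$ if, for every probability distribution on $\mathcal D$, some $h\in\mathcal H$ errs with probability at most $\varepsilon$.*

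**Definition 2** *An additive predictor is a function*

$$
f(x)=\sum_{h\in\mathcal H}v_h(h(x)),\qquad v_h:[M]\to\mathbb R^d .
$$

*Its weight is $\sum_h\max_k\|v_h(k)\|$. It is a voting predictor if $v_h(k)=\alpha_hy^k$ for real numbers $\alpha_h$.*

GD-MCBoost with classification weak learners produces voting predictors. Additive predictors also cover weak learners whose outputs are relabeled or replaced by learned vectors. They include CD-MCBoost when each scalar weak learner is a function of a single $h\in\mathcal H$. Bounds for these families hold for every loss function and step size.

## 4. Boostability

We start by asking which error rates a given codeword set can boost.

**Definition 3** *The tolerance $\varepsilon^*[\mathcal Y]$ is the supremum of the $\varepsilon$ for which every problem of error $\varepsilon$ is separated by a voting predictor.*

### 4.1. A hardest problem

One problem is hardest for all codeword sets at once. For a rational $\varepsilon=a/b\in(0,1)$, the problem $\mathcal P(M,\varepsilon)$ has one example $(k,j,s)$, of class $k$, for each $k,j\in[M]$ and $s\in\mathbb Z_b$. Its classifiers are

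$$
h_i(k,j,s)=\begin{cases}j&\text{if } i-s\in\{0,\dots,a-1\}\pmod b,\\ k&\text{otherwise,}\end{cases}\qquad i\in\mathbb Z_b .
$$

Each example is misclassified by at most $a$ of the $b$ classifiers, so the problem has error $\varepsilon$.

**Lemma 1** *Suppose an additive predictor has margin at least $\mu$ on $\mathcal P(M,\varepsilon)$, and let $e_k=\sum_hv_h(k)$. Then*

$$
\tfrac12\langle y^k-y^l,(1-\varepsilon)e_k+\varepsilon e_j\rangle\ge\mu\qquad\text{for all } j \text{ and all } k\ne l.\tag{2}
$$

**Proof** See Appendix A.1. ∎

### 4.2. The tolerance of a codeword set

**Theorem 1** *Every codeword set has $\varepsilon^*[\mathcal Y]=1/(1+\lambda)$, where*

$$
\lambda=\max_{j,\;k\ne l}\frac{2\langle y^j,y^l-y^k\rangle}{\|y^l-y^k\|^2}.\tag{3}
$$

*More precisely, the following hold.*

*(i) Every problem of error $\varepsilon<\varepsilon^*$ has a voting predictor of weight 1 and margin at least $\mu=\delta[\mathcal Y](1-\varepsilon/\varepsilon^*)$. GD-MCBoost with the exponential loss separates it within $\lceil2\mu^{-2}\ln(nM)\rceil$ iterations.*

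*(ii) For rational $\varepsilon\in[\varepsilon^*,1)$, no voting predictor separates $\mathcal P(M,\varepsilon)$.*

**Proof** See Appendix A.2. ∎

Since the codewords have unit norm, the ratio in (3) equals

$$
1-\frac{2\langle y^j-y^l,\;y^k-y^l\rangle}{\|y^l-y^k\|^2}.
$$

It is 1 for $j=l$, and exceeds 1 exactly when the angle at $y^l$ is obtuse. By Cauchy–Schwarz, it is at most $1/\sqrt\delta$. This gives the following result.

**Corollary 1** *Every codeword set satisfies $\sqrt\delta/(1+\sqrt\delta)\le\varepsilon^*\le1/2$. Its tolerance is $1/2$ if and only if no three codewords form an obtuse angle.*

The regular simplex thus has tolerance $1/2$. The regular 26-gon, used for 26 classes in the plane, has $\lambda=1/\sin(\pi/26)$ and tolerance below 11%.

Distance and tolerance already conflict for $M=8$ and $d=3$. A square antiprism solves the Tammes problem for eight points (Schütte and van der Waerden, 1951). It is centered, and so has max-min distance. Take $y^k,y^l$ on its upper square at longitudes $0^\circ,90^\circ$, and $y^j$ on its lower square at $135^\circ$. The ratio in (3) is then $\sqrt2$, so the tolerance is at most $\sqrt2-1<0.42$. The cube has a smaller minimum distance, but tolerance $1/2$.

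## 5. Low-dimensional predictors

We next reduce the existence of a good predictor to a packing problem.

### 5.1. Packings

**Definition 4** *Let $0<\varepsilon\le1/2$ and $0<r\le1$. An $(\varepsilon,r)$-packing of size $M$ is a compact convex set $P$ with $rB\subseteq P\subseteq B$, together with points $e_1,\dots,e_M\in P$ for which the sets $(1-\varepsilon)e_k+\varepsilon P$ have disjoint interiors.*

**Lemma 2** *An $(\varepsilon,r)$-packing of size $M$ exists in $\mathbb R^d$ in each of the following cases.*

*(i) $\varepsilon=\varepsilon^*[\mathcal Y]$ and $r=\sqrt{\delta[\mathcal Y]}$ for a codeword set $\mathcal Y$.*

*(ii) $\varepsilon<1/2$ and $r=\mu/(1-2\varepsilon)$, where some additive predictor of weight at most 1 has margin $\mu>0$ on $\mathcal P(M,\varepsilon)$, for some codeword set.*

**Proof** See Appendix B.1. ∎

The $M$ copies lie inside $P$. Comparing volumes, every packing satisfies

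$$
M\le\varepsilon^{-d}.\tag{4}
$$

### 5.2. The smallest dimension

The constructions below use the greedy method of Gilbert (1952). We write $H_2$ for the binary entropy function, in bits.

**Lemma 3** *The following centered codeword sets exist.*

*(i) If $M$ is even, $0\le p\le1/2$, and $\log_2M\le d(1-H_2(p))$, some $\mathcal Y\in\mathcal S(M,d)$ has $\varepsilon^*=1/2$ and $\delta>p$.*

*(ii) If $0\le p\le1/2$ and $\log_2M\le(d-1)(1-H_2(p))$, some $\mathcal Y\in\mathcal S(M,d)$ has $\varepsilon^*=1/2$ and $\delta\ge3p/4$.*

*(iii) If $d\ge3$, some $\mathcal Y\in\mathcal S(M,d)$ has $\sqrt\delta\ge\frac25M^{-1/(d-2)}$.*

**Proof** See Appendix B.2. ∎

Combining (4) with Lemma 2, and Lemma 3 with Corollary 1, gives the next theorem.

**Theorem 2**

*(i) Every codeword set has $\varepsilon^*\le M^{-1/d}$. For rational $\varepsilon<1/2$, an additive predictor can separate $\mathcal P(M,\varepsilon)$ only if $d\ge\ln M/\ln(1/\varepsilon)$.*

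*(ii) For $d\ge3$, some $\mathcal Y\in\mathcal S(M,d)$ has $\varepsilon^*\ge\frac14M^{-1/(d-2)}$.*

*(iii) The least $d$ for which $\mathcal S(M,d)$ contains a set of tolerance $1/2$ is $\lceil\log_2M\rceil$ if $M$ is even. It is this number or one more if $M$ is odd.*

## 6. Capacity vs. boostability

The bound (4) does not involve $r$, and so says nothing about margins. This section supplies that dependence.

### 6.1. The main bound

A cube is tiled by $2^d$ half-size copies of itself, but it has $r=1/\sqrt d$. The following theorem shows that, for fixed $r$ and $\varepsilon$, the copies occupy an exponentially small fraction of $P$. Define the increasing function

$$
\psi(r)=\frac{r^3}{2^{15}\log_2(64/r)},\qquad0<r\le1 .
$$

**Theorem 3** *Every $(\varepsilon,r)$-packing of size $M$ in $\mathbb R^d$ satisfies*

$$
M\le e\sqrt d\;\varepsilon^{-d}\exp\big(-\varepsilon\,\psi(r)\,d\big).\tag{5}
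$$

**Proof** See Appendix C. ∎

The copies may touch, so (5) cannot be obtained by enlarging them. Instead, we iterate the packing. If (4) is nearly tight, this writes a point $X$ of nearly maximal entropy in $P$ as a coarse part plus an *independent* uniform point of a small copy of $P$.

We then apply a map that expands volume, which must push $X$ outside $P$. The displacement depends almost entirely on the coarse part, so within the small copy it acts as independent noise. Because $P$ contains a ball, such noise has little effect. This contradicts the expansion.

### 6.2. Consequences for codeword design

**Corollary 2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\eta\le1/2$, let $M$ be sufficiently large in terms of $\eta$, and let $d=\lfloor(1+\eta)\log_2M\rfloor$. Put $L=\log_2(1/\eta)$.*

*(i) Every codeword set of tolerance $1/2$ has $\delta\le c_2(\eta L)^{2/3}$ and $\mathcal C\le c_2(\eta L)^{1/3}$. Some centered set of tolerance $1/2$ has $\mathcal C\ge\delta\ge c_1\eta/L$.*

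*(ii) Let $\varepsilon$ be rational, with $0<1-2\varepsilon\le\eta$. Let $\mu^*$ be the supremum of the margin on $\mathcal P(M,\varepsilon)$, over all codeword sets in $\mathbb R^d$ and all additive predictors of weight at most 1. Then*

$$
c_1\,\eta/L\le\frac{\mu^*}{1-2\varepsilon}\le c_2(\eta L)^{1/3}.
$$

**Proof** See Appendix D.1. ∎

For comparison, Theorem 1 shows that the simplex attains a margin of at least $(1-2\varepsilon)/2$. A constant fraction of this is retained in dimension $1.5\log_2M$. No additive predictor retains a constant fraction as $d/\log_2M\to1$ and $\varepsilon\to1/2$.

The two MCBoost design criteria keep the codewords well separated in this range. They must therefore lose tolerance.

**Corollary 3** *There are absolute constants $\eta_0,c_0>0$ and $M_0$ such that, if $M\ge M_0$ and $2\le d\le(1+\eta_0)\log_2M$, every set of maximum capacity and every set of max-min distance in $\mathcal S(M,d)$ has tolerance at most $1/2-c_0$.*

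**Proof** See Appendix D.2. ∎

In summary, let $M\ge M_0$ and $\lceil\log_2M\rceil+1\le d\le(1+\eta_0)\log_2M$, and choose a rational $\varepsilon\in(1/2-c_0,1/2)$. With codewords that are optimal for either criterion, no voting predictor separates $\mathcal P(M,\varepsilon)$. With the codewords of Lemma 3(ii), GD-MCBoost separates every problem of error below $1/2$. This conclusion does not require knowing the optimal sets. The constants $\eta_0$ and $c_0$ given by the proof are very small, and we have not optimized them.

## 7. Conclusion

We have determined the error rate that each codeword set can boost by voting and, to within one, the dimension needed for the classical 50% condition. Near that dimension, boostability forces the capacity to vanish, for real and binary codewords alike. Capacity alone is therefore not a sufficient design criterion for very short codewords.

The exact order of the trade-off remains open. The largest $\delta$ compatible with tolerance $1/2$ lies between $\eta$ and $\eta^{2/3}$, up to logarithmic factors. The lower end is attained by binary codes, and we do not know whether real codewords can improve on its order.

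## Appendix A. Boostability

### A.1. Proof of Lemma 1

Fix $k$ and $j$. As $s$ ranges over $\mathbb Z_b$, each $h_i$ takes the first branch of its definition exactly $a$ times. Hence

$$
\frac1b\sum_sf(k,j,s)=(1-\varepsilon)e_k+\varepsilon e_j .
$$

Averaging the inequalities $\frac12\langle y^k-y^l,f(k,j,s)\rangle\ge\mu$ over $s$ gives (2).

### A.2. Proof of Theorem 1

It suffices to prove (i) and (ii) with $1/(1+\lambda)$ in place of $\varepsilon^*$. For $k\ne l$ and $z\in\operatorname{conv}\mathcal Y$, (3) gives

$$
\tfrac12\langle y^k-y^l,(1-\varepsilon)y^k+\varepsilon z\rangle\ge\tfrac14\|y^k-y^l\|^2\big(1-\varepsilon(1+\lambda)\big).\tag{6}
$$

Equality holds when $z=y^j$ and $(j,k,l)$ attains the maximum in (3).

(i) By the minimax theorem, there is a probability vector $(\alpha_h)$ such that, on each example, the classifiers that err have total mass at most $\varepsilon$. On an example of class $k$, the vote $\sum_h\alpha_hy^{h(x)}$ is therefore of the form $(1-\varepsilon)y^k+\varepsilon z$ with $z\in\operatorname{conv}\mathcal Y$. By (6), its margin is at least $\mu$.

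The iteration bound is the usual AdaBoost argument. The unnormalized exponential risk is

$$
R(f)=\sum_i\sum_{l\ne c_i}\exp\big(-\tfrac12\langle y^{c_i}-y^l,f(x_i)\rangle\big).
$$

Normalize its terms into a distribution on pairs $(i,l)$, and let

$$
A_h(i,l)=\tfrac12\langle y^{c_i}-y^l,y^{h(x_i)}\rangle\in[-1,1].
$$

GD-MCBoost selects the $h$ that maximizes $\mathbb EA_h$. Since $\sum_h\alpha_hA_h\ge\mu$ pointwise, this maximum is at least $\mu$. By Hoeffding's lemma, a step of size $\mu$ multiplies the risk by $\mathbb Ee^{-\mu A_h}\le e^{-\mu^2/2}$. The line search does at least as well. If it has no minimizer, any step that does as well as $\mu$ can be used.

The initial risk is $n(M-1)$. After the stated number of iterations it is below 1, so all margins are positive.

(ii) For a voting predictor, Lemma 1 holds with $e_k=Ay^k$, where $A=\sum_h\alpha_h$. If the margin is positive, taking $j=k$ in (2) shows that $A>0$. The equality case of (6) then gives $\varepsilon(1+\lambda)<1$.

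## Appendix B. Low-dimensional predictors

### B.1. Proof of Lemma 2

The convex cones $\Gamma_k=\{v:\mathcal M(y^k,v)\ge0\}$ have disjoint interiors. In both cases we take

$$
P=\operatorname{conv}\big(\{e_1,\dots,e_M\}\cup rB\big)
$$

and show that $(1-\varepsilon)e_k+\varepsilon z\in\Gamma_k$ for $z\in P$. By convexity, it suffices to consider $z=e_j$ and $z\in rB$. Fix $l\ne k$ and let $g=(y^k-y^l)/2$.

(i) Take $e_k=y^k$. The case $z=e_j$ is (6). For $z\in rB$,

$$
\langle g,(1-\varepsilon)y^k+\varepsilon z\rangle\ge(1-\varepsilon)\|g\|^2-\varepsilon r\|g\|\ge0,
$$

since $\|g\|\ge r$ and $\varepsilon\le1/2$.

(ii) Take the $e_k$ of Lemma 1. They lie in $B$ because the weight is at most 1. The case $z=e_j$ is (2). Let $A=\langle g,e_k\rangle$ and $A'=-\langle g,e_l\rangle$. Two instances of (2) read

$$
(1-\varepsilon)A-\varepsilon A'\ge\mu,\qquad(1-\varepsilon)A'-\varepsilon A\ge\mu .
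$$

Using the first if $A\le A'$, and the second otherwise, gives $(1-2\varepsilon)\min(A,A')\ge\mu$. Thus $r\le A\le1$. For $z\in rB$, since $\|g\|\le1$,

$$
\langle g,(1-\varepsilon)e_k+\varepsilon z\rangle\ge(1-\varepsilon)r-\varepsilon r>0 .
$$

### B.2. Proof of Lemma 3

A set has no obtuse angle exactly when its squared distances obey the triangle inequality.

(i) In $\{\pm1/\sqrt d\}^d$, squared distance is $4/d$ times Hamming distance, so there are no obtuse angles. Choose antipodal pairs one at a time. A Hamming ball of radius $pd$ has at most $2^{dH_2(p)}$ points. While fewer than $M$ points have been chosen, some $y$ therefore lies outside all their balls. By symmetry so does $-y$, and we add both. The resulting set is centered and has $\delta>p$.

For the remaining parts we need to add one codeword. Let $M\ge3$, $\mathcal Y'\in\mathcal S(M-1,d-1)$, and $q=1/(M-1)$. Define

$$
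\mathcal Y=\big\{(\sqrt{1-q^2}\,y,\,-q):y\in\mathcal Y'\big\}\cup\{(0,1)\}\in\mathcal S(M,d).\tag{7}
$$

The old squared distances are multiplied by $1-q^2\ge3/4$, and remain at most 4. All new ones equal $2+2q$. Hence no obtuse angle is created, and $\delta[\mathcal Y]\ge\min(\frac34\delta[\mathcal Y'],\frac12)$.

(ii) Apply (i) to $2\lfloor M/2\rfloor$ points in $\mathbb R^{d-1}$. Use (7) if $M$ is odd, and append a zero coordinate otherwise.

(iii) Define $\theta\in(0,\pi/2)$ by $\sin\theta=M^{-1/(d-2)}$. On the unit sphere of $\mathbb R^{d-1}$, a cap of angular radius $\theta$ has no more area than the hemisphere of radius $\sin\theta$ over the same base. This follows from the monotonicity of surface area for nested convex bodies. The cap thus covers at most a fraction $\frac12\sin^{d-2}\theta=1/(2M)$ of the sphere.

The greedy procedure then gives $\lfloor M/2\rfloor$ antipodal pairs with all angular distances at least $\theta$. For this set, $\delta\ge\sin^2(\theta/2)\ge\frac14\sin^2\theta$. Passing to $\mathbb R^d$ as in (ii) leaves $\delta\ge\frac3{16}\sin^2\theta\ge(\frac25\sin\theta)^2$.

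## Appendix C. Proof of Theorem 3

We write $H$ for differential entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy, all in nats. The volume of $P$ is $|P|$. Set

$$
\kappa=\ln\frac1\varepsilon-\frac{\ln M}d,\qquad\beta=\frac{\ln(e\sqrt d)}d .
$$

By (4), $\kappa\ge0$. The claim is that $\kappa+\beta\ge\varepsilon\psi(r)$.

The proof borrows two tools. Conditioning on a Gaussian observation comes from stochastic localization (Eldan, 2013), in the form given by El Alaoui and Montanari (2022). Bounding an adaptively chosen linear statistic by mutual information follows Russo and Zou (2016).

### C.1. Preliminary inequalities

Let $N(x)=\inf\{s>0:x\in sP\}$ be the gauge of $P$. It is subadditive, positively homogeneous, and at most 1 on $P$. Since $rB\subseteq P$, we have $N(x)\le\|x\|/r$, and all subgradients of $N$ have norm at most $1/r$.

We have $\int e^{-dN(x)}dx=d!\,d^{-d}|P|\le e\sqrt d\,e^{-d}|P|$. Nonnegativity of relative entropy therefore gives, for any bounded random vector $V$ with a density,

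$$
H(V)\le\ln|P|+d\big(\mathbb EN(V)-1+\beta\big).\tag{8}
$$

Let $U$ be uniform on $P$, and let $G$ be an independent centered Gaussian of covariance $(2/d)\,\mathrm{Id}$. The conditional law of $U$ given $U+G=o$ is

$$
\nu_o(dx)\propto\mathbf 1_P(x)\exp\big(-d\|x-o\|^2/4\big)\,dx .
$$

Its mean $m(o)$ is smooth, with Jacobian $\nabla m(o)=\frac d2\operatorname{Cov}(\nu_o)$.

Conditioning a Gaussian of covariance $\Sigma$ on a convex body yields covariance at most $\Sigma$ (Brascamp and Lieb, 1976). Moreover, $P\subseteq B$ gives $\operatorname{tr}\operatorname{Cov}(\nu_o)\le1$. Consequently,

$$
0\preceq\nabla m\preceq\mathrm{Id},\qquad\operatorname{tr}\nabla m\le d/2 .\tag{9}
$$

The function $\xi\mapsto\ln\int e^{\langle\xi,x-m(o)\rangle}\nu_o(dx)$ vanishes at 0 together with its gradient. Its Hessian is $\operatorname{Cov}(\nu_{o+2\xi/d})\preceq(2/d)\,\mathrm{Id}$, so the function is at most $\|\xi\|^2/d$. For any law $\pi$ on $P$ with mean $\bar\pi$, the variational formula for relative entropy now gives

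$$
\langle\xi,\bar\pi-m(o)\rangle\le\mathrm{KL}(\pi\,\|\,\nu_o)+\|\xi\|^2/d .
$$

Optimizing over $\xi$,

$$
\|\bar\pi-m(o)\|^2\le\frac4d\,\mathrm{KL}(\pi\,\|\,\nu_o).\tag{10}
$$

### C.2. Iterating the packing

Let $j\ge1$ be the least integer with $\varepsilon^j\le r/32$, and put

$$
\rho=\varepsilon^j,\qquad t=\rho r^2/64,\qquad D=j\kappa+\beta .
$$

Since $j$ is minimal and $\varepsilon\le1/2$,

$$
\varepsilon r/32<\rho\le r/32,\qquad j\le\log_2(64/r).\tag{11}
$$

Each map $x\mapsto(1-\varepsilon)e_k+\varepsilon x$ sends $P$ into itself. Compose $j$ of these maps, chosen independently and uniformly. The composition has the form $x\mapsto W+\rho x$, with $W\in(1-\rho)P$. By induction on $j$, the $M^j$ possible images of $P$ have disjoint interiors.

Let $Z,Z'$ be uniform on $P$, with $W,Z,Z',G$ independent. Define

$$
X=W+\rho Z,\qquad X'=W+\rho Z'.
$$

Each is uniform on a subset of $P$ of volume $M^j\rho^d|P|=e^{-j\kappa d}|P|$. Therefore

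$$
H(X)=\ln|P|-j\kappa d,\qquad\mathrm{KL}(X'\,\|\,U)=j\kappa d.\tag{12}
$$

Finally, define the displacements

$$
w=X-m(X+G),\qquad w'=X'-m(X'+G).
$$

We bound $\mathbb EN(X+tw)$ from both sides.

### C.3. Lower bound by expansion

Fix $G$. By (9), the map $x\mapsto x+t(x-m(x+G))$ has a symmetric Jacobian with eigenvalues $1+t\lambda_i$, where $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\ge d/2$. The map is strictly monotone, hence injective. Since $\ln(1+s)\ge s/2$ on $[0,1]$, its log-determinant is at least $td/4$.

Conditioning does not increase entropy, so

$$
H(X+tw)\ge H(X+tw\mid G)\ge H(X)+td/4 .
$$

With (8) and (12), this gives

$$
\mathbb EN(X+tw)\ge1+t/4-D.\tag{13}
$$

### C.4. Upper bound by independence

Let $\sigma=t/\rho$, $V=Z+\sigma w'$, and $a=\mathbb EN(V)-1$. Then

$$
X+tw=W+\rho V+t(w-w').
$$

By (9), the map $x\mapsto x-m(x+G)$ is 1-Lipschitz, so $\|w-w'\|\le\|X-X'\|\le2\rho$. Since $N(W)\le1-\rho$, subadditivity yields

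$$
\mathbb EN(X+tw)\le1+\rho a+2t\rho/r.\tag{14}
$$

It remains to bound $a$. Put $O=X'+G$. The vector $w'$ is a function of $(X',O)$, and $Z$ is independent of this pair. By (8),

$$
I(X',O;V)=H(V)-H(Z)\le d(a+\beta).\tag{15}
$$

Let $\pi_O$ and $\pi_{O,V}$ be the conditional laws of $X'$ given $O$ and given $(O,V)$. The relative entropy of $(X',X'+G)$ with respect to $(U,U+G)$ equals $\mathrm{KL}(X'\,\|\,U)$. Applying the chain rule with the second coordinate first, and using (12),

$$
\mathbb E\,\mathrm{KL}(\pi_O\,\|\,\nu_O)\le j\kappa d .
$$

Together with (15), this gives

$$
\mathbb E\,\mathrm{KL}(\pi_{O,V}\,\|\,\nu_O)=I(X';V\mid O)+\mathbb E\,\mathrm{KL}(\pi_O\,\|\,\nu_O)\le d(a+D).\tag{16}
$$

Since $V$ has a density, the gradient $u=\nabla N(V)$ exists almost surely. It is a function of $V$, with $\|u\|\le1/r$. Convexity gives

$$
N(V)\le N(Z)+\sigma\langle u,w'\rangle\le1+\sigma\langle u,w'\rangle .
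$$

Now condition on $(O,V)$, and apply Cauchy–Schwarz, (10), and (16):

$$
a\le\sigma\,\mathbb E\big\langle u,\;\bar\pi_{O,V}-m(O)\big\rangle\le\frac{2\sigma}r\sqrt{a+D}.
$$

For $b>0$, the inequality $a\le b\sqrt{a+D}$ implies $a\le b^2+b\sqrt D$. Hence

$$
\rho a\le\frac{4t^2}{\rho r^2}+\frac{2t\sqrt D}r.\tag{17}
$$

### C.5. Combining the bounds

Combining (13), (14), and (17), and dividing by $t$,

$$
\frac14\le\frac Dt+\frac{4t}{\rho r^2}+\frac{2\sqrt D}r+\frac{2\rho}r .
$$

The second term equals $1/16$, and the fourth is at most $1/16$. If $D<t/16$, the first is below $1/16$ and the third is below $\sqrt\rho/16$. The sum would then be below $1/4$, a contradiction. By (11), it follows that

$$
D\ge\frac t{16}=\frac{\rho r^2}{2^{10}}\ge\frac{\varepsilon r^3}{2^{15}} .
$$

Finally, $D\le j(\kappa+\beta)$ and $j\le\log_2(64/r)$. Thus $\kappa+\beta\ge\varepsilon\psi(r)$, which is (5).

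## Appendix D. Codeword design

### D.1. Proof of Corollary 2

For large $M$ we have $\beta\le0.3\eta$. Also $\ln2-(\ln M)/d\le\eta\ln2$. Consider any $(\varepsilon,r)$-packing of size $M$ with $0\le1-2\varepsilon\le\eta$. Then $\varepsilon\ge1/4$ and $\ln(1/\varepsilon)\le\ln2+2\eta$, so $\kappa+\beta\le3\eta$. Theorem 3 gives $\psi(r)\le12\eta$.

Hence either $r\le\eta$, or $r^3\le12\cdot2^{15}\eta\log_2(64/\eta)$. In both cases $r=O((\eta L)^{1/3})$, with an absolute constant. The upper bounds in (i) follow from Lemma 2(i) and (1). The upper bound in (ii) follows from Lemma 2(ii).

For the lower bounds, choose $p\le1/2$ with $H_2(p)=\eta/2$. Then $p=\Omega(\eta/L)$. Since $(1+\eta)(1-\eta/2)>1$, Lemma 3(ii) applies for large $M$. It gives a centered set of tolerance $1/2$ with $\delta\ge3p/4$, which proves (i). By Theorem 1(i), this set attains a margin of at least $(1-2\varepsilon)\delta$, which proves (ii).

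### D.2. Proof of Corollary 3

If $d\le\frac12\log_2M$, Theorem 2(i) gives $\varepsilon^*\le1/4$. Otherwise, for $M\ge256$, we have $d\ge4$ and $M^{-1/(d-2)}\ge1/16$. Lemma 3(iii) and (1) then give a centered set with $\mathcal C\ge\delta\ge1/1600$. By (1) again, every set that is optimal for either criterion has $\sqrt\delta\ge1/1600$.

Let $\psi_0=\psi(1/1600)$ and $\eta_0=\psi_0/16$. Take $M_0$ large enough that $\beta\le\psi_0/16$ whenever $d>\frac12\log_2M_0$. If an optimal set has $\varepsilon^*\ge1/4$, Lemma 2(i) and Theorem 3 give

$$
\varepsilon^*\le M^{-1/d}e^{\beta-\psi_0/4}\le\tfrac12e^{\eta_0+\beta-\psi_0/4}\le\tfrac12e^{-\psi_0/8}.
$$

The corollary follows with $c_0=(1-e^{-\psi_0/8})/2$.
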